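\documentclass[a4paper,11pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\cqfd}{\hfill $\square$}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Ru}{R_{\rm u}}
\newcommand{\Rna}{R_{\rm na}}
\newcommand{\Rad}{R_{\rm ad}}

\begin{document}

\title{On the Largest Gain from Adaptive Sampling in Incomplete \mbox{U-statistics} with a Heavy-tailed Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the expectation of a kernel of fixed order~$\ell\geq 2$ from $n$ observations and $N$ kernel evaluations. The criterion is the maximal $L_1$ risk over all kernels that are dominated, up to a relabelling of the sample space, by a given integrable envelope. For every envelope, the classical incomplete \mbox{U-statistic} is optimal, up to a constant, among non-adaptive procedures. With $N^{3/2-1/(2\ell)}$ terms, it also matches, up to a constant, every procedure that chooses its $N$ evaluations adaptively, and this exponent cannot be lowered. More generally, we find the smallest exponent that is valid for all envelopes with a finite moment of order~$p\in[1,2)$. It always exceeds one and has a phase transition at~$p=2\ell/(2\ell-1)$. A new adaptive estimator attains it, up to logarithms, for a suitable envelope, along a sequence of budgets and for~$n\geq \ell N$. If the envelope has a finite variance, or a regularly varying tail with index less than two, then adaptivity gains only a constant factor.
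\end{abstract}


\section{Introduction}
\label{secIntro}

Let~$X_1,\ldots,X_n$ be independent and identically distributed, and let~$h$ be a symmetric, integrable kernel with a fixed number~$\ell\geq 2$ of arguments ($n\geq\ell$). The \mbox{U-statistic}~$U_n$ of~\cite{Hoeff1948} estimates~$\theta(h):=\E[h(X_1,\ldots,X_\ell)]$ by averaging~$h(X_I)$ over all subsets~$I$ of size~$\ell$ of~$[n]:=\{1,\ldots,n\}$; here,~$X_I=(X_i)_{i\in I}$. When only~$N$ evaluations of~$h$ can be afforded, the usual substitute is the incomplete \mbox{U-statistic} of~\cite{Blom1976},
$$
U_{n,N}:=\frac{1}{N}\sum_{j=1}^N h(X_{I_j}),
$$
where~$I_1,\ldots,I_N$ are drawn uniformly without replacement. We put~$U_{n,N}:=U_n$ for~$N>\binom{n}{\ell}$.

How the~$N$ terms should be chosen is the basic design question for these statistics. For kernels with a finite variance, it was studied in~\cite{Blom1976}, \cite{Lee1982} and~\cite{Kong2021}, and the distribution theory is developed in~\cite{Jan1984} and~\cite{Kato2019}. Much less is known when the variance is infinite. D\"{u}rre and Paindaveine~\cite{DP} proved that, if~$h$ has a finite moment of order~$p\in[1,2)$, then
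\begin{equation}
\label{DPrate}
\E[|U_{n,N}-\theta(h)|]=o\big(\{\min(n,N)\}^{-(p-1)/p}\big)
\end{equation}
for three classical sampling schemes, and they conjectured that this rate is exact. Moment inequalities for Bernoulli sampling were then obtained in~\cite{Giraudo}, and recent concentration results include~\cite{Hieu} and~\cite{Ke}. In all these works, the terms are selected before any of them is computed. With heavy tails, this may be wasteful. A few terms then account for much of the expectation, and a large term points to observations that are likely to produce other large terms. This paper determines the largest gain that can be obtained by following such leads.

The question requires a class of procedures and a class of kernels. An \emph{adaptive procedure with budget~$N$} sees the sample and may use auxiliary randomness. It selects at most~$N$ subsets~$I_1,I_2,\ldots$ one after the other, learning~$h(X_{I_j})$ before it selects~$I_{j+1}$, and returns an arbitrary measurable function~$\hat\theta$ of all it has seen. The procedure is \emph{non-adaptive} if it selects all its subsets before the first evaluation; they may still depend on the sample.

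As in~(\ref{DPrate}), the only information on the kernel will concern its size. We take the observations to be uniform on~$[0,1]$, which covers, up to isomorphism, all non-atomic distributions on Polish spaces. An \emph{envelope} is a symmetric measurable function~$H:[0,1]^\ell\to[0,\infty)$ with~$0<\E[H]<\infty$; we identify~$H$ with the random variable~$H(X_1,\ldots,X_\ell)$. Let~$\mathcal{K}(H)$ be the class of symmetric kernels~$h$ such that
$$
|h(x_1,\ldots,x_\ell)|\leq H(T(x_1),\ldots,T(x_\ell))
$$
for some measure-preserving map~$T:[0,1]\to[0,1]$. Procedures may depend on~$H$, but~$T$ is unknown. Thus one knows how large the kernel may be and how its large values may be arranged, but not which observations produce them. Any class defined by upper bounds on moments, tails or conditional moments of~$|h|$ is a union of classes~$\mathcal{K}(H)$. We compare
$$
\Ru(n,N):=\sup_{h\in\mathcal{K}(H)}\E[|U_{n,N}-\theta(h)|]
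$$
with the minimax risks~$\Rna(n,N)$ and~$\Rad(n,N)$. These are the infima of~$\sup_{h\in\mathcal{K}(H)}\E[|\hat\theta-\theta(h)|]$ over the non-adaptive and the adaptive procedures with budget~$N$, respectively. Clearly,~$\Rad\leq\Rna\leq\Ru$.

We first compute the order of~$\Ru$ for every envelope and show that~$\Rna$ has the same order. The main result concerns adaptive procedures. For~$p\in[1,2)$, define~$\beta=\beta(\ell,p)$ by
\begin{equation}
\label{beta}
\frac{1}{\beta-1}=\frac{\ell}{\ell-1}+\max\Big(\frac{\ell}{\ell-1},\frac{p}{2-p}\Big).
\end{equation}
This exponent equals~$3/2-1/(2\ell)$ for~$p\leq 2\ell/(2\ell-1)$, and then decreases to one as~$p$ approaches two. We prove that, if~$\E[H^p]<\infty$, then
\begin{equation}
\label{headline}
\Ru(n,\lceil N^{\beta}\rceil)\leq C\,\Rad(n,N)
\quad\textrm{for all } n \textrm{ and } N,
\end{equation}
where~$C$ depends only on~$\ell$ when~$p\leq 2\ell/(2\ell-1)$, and also on~$p$ and~$H$ otherwise. Conversely, for each~$\ell$ and~$p$, we construct an envelope with~$\E[H^p]<\infty$ for which~(\ref{headline}) fails with every smaller exponent. For~$\ell=2$, for instance, $N$ adaptive evaluations are never worth more than~$N^{5/4}$ uniformly sampled terms, and they can be worth that many up to logarithms. These results do not address classes defined by degeneracy or smoothness. Nor do they address envelopes that can be evaluated at the data, for which importance sampling is available.

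Related questions have been studied in other areas. Exploring the neighbourhood of a large value is the principle of adaptive cluster sampling~\cite{Thompson}. The power of adaptivity is a classical problem in numerical integration~\cite{Novak}. The closest result we know is due to Heinrich~\cite{Heinrich}: for the mean of a finite two-index array in a mixed-norm ball, adaptivity can reduce the error by a factor~$N^{1/4}$, up to logarithms. That result concerns particular classes of arrays. Here the target is a population mean, all envelopes and all orders are covered, and the largest possible factor turns out to be~$N^{(\ell-1)/(4\ell)}$, up to logarithms. In the testing of properties of dense graphs, adaptivity is known to save at most a square root of the number of queries~\cite{GT}, and polynomial savings occur for unions of cliques~\cite{GR}.

Section~\ref{secNA} treats non-adaptive procedures. Section~\ref{secGain} proves~(\ref{headline}) and discusses the conjecture of~\cite{DP}. Section~\ref{secSharp} constructs the adaptive estimator that shows that~$\beta$ is sharp, and Section~\ref{secIllu} gives two illustrations. Unless stated otherwise, $c$ and~$C$ are positive constants that depend only on~$\ell$ and may change from line to line.


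\section{The $L_1$ risk of non-adaptive sampling schemes}
\label{secNA}

The risks will be expressed through a rescaled version of the $K$-function of Klass~\cite{Klass}. For a non-negative random variable~$\xi$ with~$0<\E[\xi]<\infty$ and for~$m\geq 1$, let~$K=K(\xi,m)$ be the unique positive solution of
$$
\E\Big[\xi\min\Big(\frac{\xi}{mK},1\Big)\Big]=K .
$$
The left-hand side is continuous and non-increasing in~$K$. Hence~$K(\xi,m)$ is non-decreasing in~$\xi$, and every~$b\geq K(\xi,m)$ satisfies
\begin{equation}
\label{Ktrunc}
\E[\xi\,\ind[\xi>mb]]\leq b
\quad\textrm{and}\quad
\E[\xi^2\,\ind[\xi\leq mb]]\leq mb^2 .
\end{equation}
The variable~$\varepsilon:=\min(\xi/(mK),1)$ satisfies
\begin{equation}
\label{Kdual}
\E[\xi\varepsilon]=K
\quad\textrm{and}\quad
\E[\varepsilon^2]\leq \frac{\E[\xi\varepsilon]}{mK}=\frac{1}{m}.
\end{equation}
By the Cauchy--Schwarz inequality, it follows that, for any~$u\geq 0$,
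\begin{equation}
\label{Ksplit}
K(\xi,m)\leq \E[\xi\,\ind[\xi>u]]+\big(\E[\xi^2\,\ind[\xi\leq u]]/m\big)^{1/2}.
\end{equation}
Finally, if~$\xi$ equals~$v$ with probability~$\delta$ and zero otherwise, then
\begin{equation}
\label{Kind}
K(\xi,m)=v\min\big(\delta,\sqrt{\delta/m}\,\big).
\end{equation}
For a kernel~$f$, we write~$f_k(x_1,\ldots,x_k):=\E[f(x_1,\ldots,x_k,X_{k+1},\ldots,X_\ell)]$.

\begin{theorem}
\label{TheorNA}
For any envelope~$H$, any~$n\geq\ell$ and any~$N\geq 1$, let
$$
b_{n,N}:=K(H,N)+\sum_{k=1}^{\ell}K\Big(H_k,\binom{n}{k}\Big).
$$
Then~$c\,b_{n,N}\leq\Rna(n,N)\leq\Ru(n,N)\leq C\,b_{n,N}$. Moreover,
\begin{equation}
\label{statlower}
\Rad(n,N)\geq\frac{1}{8}K\Big(H_k,\binom{n}{k}\Big),
\qquad k=1,\ldots,\ell.
\end{equation}
\end{theorem}

All lower bounds of the paper go through the following device. A \emph{hidden experiment} involves these mutually independent random elements, none of which is observed:
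\begin{itemize}
\item a parameter~$\omega$, uniform on a finite set;
\item for each~$i\in[n]$, a position~$Y_i$, uniform on~$[0,1]$, and a mark~$W_i$, the marks having a common distribution on a finite set;
\item for each non-empty~$J\subset[n]$ with~$|J|\leq\ell$, a variable~$V_J$, uniform on~$[-1,1]$.
\end{itemize}
Evaluating the subset~$I$ returns~$g_I=g(\omega,(Y_i,W_i)_{i\in I},(V_J)_{J\subset I})$. The measurable function~$g$ does not depend on how the elements of~$I$ are ordered, and it satisfies~$|g_I|\leq H(Y_I)$. The quantity to be estimated is~$\theta_\omega:=\E[g_I|\omega]$. Procedures are defined as before, except that they have no sample to look at.

\begin{lemma}
\label{LemHidden}
Assume that, in some hidden experiment, every adaptive procedure with budget~$N$ satisfies~$\E[|\hat\theta-\theta_\omega|]\geq r$. Then~$\Rad(n,N)\geq r$. The same holds for non-adaptive procedures and~$\Rna(n,N)$.
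\end{lemma}

\noindent
{\sc Proof of Lemma~\ref{LemHidden}.}
Split~$[0,1]$ into~$D$ intervals of equal length, called cells, and let~$j(x)$ be the cell of~$x$. Attach to each cell~$j$ a uniform variable~$\xi_j$ on~$[0,1]$, and to each set~$J$ of at most~$\ell$ cells a uniform variable~$V_J$ on~$[-1,1]$, all independent and independent of~$\omega$. Fix a measurable map~$z$ that sends the uniform distribution to that of~$(Y_1,W_1)$, and let
$$
(Y(x),W(x)):=z\big(Dx+\xi_{j(x)}\ {\rm mod}\ 1\big).
$$
If~$x_1,\ldots,x_\ell$ lie in distinct cells, define~$h(x_1,\ldots,x_\ell)$ by applying~$g$ to~$\omega$, to the pairs~$(Y(x_i),W(x_i))$ and to the variables~$V_J$ attached to the sets of their cells. Otherwise, let it be zero. The map~$x\mapsto Y(x)$ always preserves the measure, so every realization of~$h$ belongs to~$\mathcal{K}(H)$.

Given~$\omega$, the quantity~$D^\ell\theta(h)$ is a sum over the $\ell$-tuples of distinct cells. Its terms have mean~$\theta_\omega$, are bounded by~$\E[H]$ in absolute value, and are independent when they have no cell in common. Hence~$\E[|\theta(h)-\theta_\omega|]\to0$ as~$D\to\infty$.

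Now condition on a sample whose points lie in distinct cells. The values~$h(X_I)$ and~$\omega$ then have exactly the joint distribution that they have in the hidden experiment. Thus any procedure becomes a procedure of the same type for that experiment. Its maximal risk over~$\mathcal{K}(H)$ is therefore at least~$(1-n^2/D)r-\E[|\theta(h)-\theta_\omega|]$, and we let~$D\to\infty$.
\cqfd
\vspace{2mm}

We will also use Le Cam's two-point bound; see Chapter~2 of~\cite{Tsybakov}. Suppose that~$\omega\in\{-1,1\}$ and~$\theta_\omega=\omega\Delta$, and that~$\hat\theta$ is a function of a random element whose distributions under~$\omega=1$ and~$\omega=-1$ have Kullback--Leibler divergence at most~$3/16$. By Pinsker's inequality, their total variation distance is less than~$1/2$, so that
\begin{equation}
\label{LeCam}
\E[|\hat\theta-\theta_\omega|]\geq \Delta/2 .
\end{equation}
For~$0\leq\eta\leq1/4$, the variable~${\rm sign}(\omega\eta-V_J)$ has mean~$\omega\eta$, and the divergence between its two distributions is~$\eta\log\{(1+\eta)/(1-\eta)\}\leq 3\eta^2$.
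\vspace{3mm}

\noindent
{\sc Proof of Theorem~\ref{TheorNA}.}
For the upper bound, we truncate according to conditional expectations, a technique familiar from~\cite{KN} and~\cite{LZ}. We may assume that~$N\leq\binom{n}{\ell}$, since replacing a larger~$N$ with~$\binom{n}{\ell}$ at most doubles~$b:=b_{n,N}$. We may also assume that~$|h|\leq H$, since composition with~$T$ does not change the distributions of the~$H_k$'s. Put~$m_k:=\binom{n}{k}$ for~$k<\ell$ and~$m_\ell:=N$, and let
$$
G:=\{x\in[0,1]^\ell: H_{|J|}(x_J)\leq m_{|J|}b \textrm{ for all non-empty } J\subset[\ell]\},
\qquad f:=h\,\ind_G .
$$
By~(\ref{Ktrunc}), $\E[|h-f|]\leq 2^\ell b$. Thus~$h-f$ contributes at most~$2^{\ell+1}b$ to the $L_1$ error. Also,~$|f_k|\leq H_k\ind[H_k\leq m_kb]$, so that~$\E[f_k^2]\leq m_kb^2$. Given the sample, the incomplete statistic~$U_{n,N}(f)$ based on~$f$ has mean~$U_n(f)$ and variance at most~$U_n(f^2)/N$. Hoeffding's decomposition then yields
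$$
\Var[U_{n,N}(f)]
\leq\frac{\E[f^2]}{N}+\sum_{k=1}^\ell\binom{\ell}{k}^2\binom{n}{k}^{-1}\E[f_k^2]
\leq Cb^2,
$$
which proves the upper bound.

For the lower bounds, fix~$k\leq\ell$ and~$m\geq1$. Let~$K:=K(H_k,m)$ and~$\varepsilon:=\min(H_k/(mK),1)$. Consider the hidden experiment with~$\omega\in\{-1,1\}$ and
$$
\sigma_J:={\rm sign}\big(\omega\varepsilon(Y_J)/4-V_J\big),
\qquad
g_I:=H(Y_I)\binom{\ell}{k}^{-1}\sum_{J\subset I,\,|J|=k}\sigma_J .
$$
By~(\ref{Kdual}), $\theta_\omega=\omega K/4$. Take first~$m=\binom{n}{k}$. The output of any procedure is a function of its auxiliary randomness, the positions and the~$m$ signs~$\sigma_J$. The corresponding divergence is at most~$3m\E[\varepsilon^2]/16\leq3/16$, so that~(\ref{statlower}) follows from~(\ref{LeCam}) and Lemma~\ref{LemHidden}.

Take next~$k=\ell$ and~$m=N$. A non-adaptive procedure reads at most~$N$ signs, whose indices are independent of the positions. The divergence is again at most~$3/16$, whence~$\Rna(n,N)\geq K(H,N)/8$. Together with~(\ref{statlower}), this gives~$\Rna(n,N)\geq c\,b_{n,N}$.
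\cqfd
\vspace{2mm}

The upper bound used the sampling scheme only through the conditional mean and variance of~$U_{n,N}$. It therefore also holds for sampling with replacement and for Bernoulli sampling, the two other schemes of~\cite{DP}. So do all upper bounds on~$\Ru$ below.


\section{A bound on the gain from adaptive sampling}
\label{secGain}

The following result compares~$M$ uniformly sampled terms with~$N$ adaptive evaluations.

\begin{theorem}
\label{TheorMain}
Let~$H$ be an envelope with~$\E[H^p]<\infty$ for some~$p\in[1,2)$, and let~$\beta$ be as in~(\ref{beta}). Then, for all~$n\geq\ell$ and~$M,N\geq1$,
\begin{equation}
\label{main}
\Ru(n,M)\leq C\bigg(1+\sqrt{\frac{N^\beta}{M}}\,\bigg)\Rad(n,N).
\end{equation}
The constant depends only on~$\ell$ if~$p\leq2\ell/(2\ell-1)$, and on~$\ell$, $p$ and~$H$ otherwise. If~$\E[H^2]<\infty$, or if~$u\mapsto P[H>u]$ is regularly varying with index~$-\alpha$ for some~$\alpha<2$, then~(\ref{main}) holds with~$\beta=1$ and a constant depending on~$\ell$ and~$H$.
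\end{theorem}

The signs used for~$\Rna$ in Section~\ref{secNA} do not defeat an adaptive procedure, which may learn where the informative ones are. The next lemma gives three obstacles that no procedure can avoid. Large values may be too rare to be found. They may split into groups, none of which leads to another. Finally, the information may be carried by single observations that are costly to find.

\begin{lemma}
\label{LemThree}
Let~$A\subset[0,1]^\ell$ be a symmetric set with measure~$\delta$, and write~$R:=\Rad(n,N)$.
\begin{itemize}
\item[(i)] If~$\delta\leq1/(2N)$, then~$R\geq\E[H\ind_A]/2$.
\item[(ii)] If~$\delta\geq1/(2N)$ and~$H\geq v$ on~$A$, then~$R\geq c\,v\,\delta^{1/(2\ell)}N^{-1+1/(2\ell)}$.
\item[(iii)] Under the assumptions of~(ii), one also has~$R\geq c\,v\,\delta^{1-1/(2\ell)}N^{-1/2}$.
\end{itemize}
\end{lemma}

\noindent
{\sc Proof of Lemma~\ref{LemThree}.}
In each case, we define a hidden experiment, fix a procedure and conclude by Lemma~\ref{LemHidden}. We compare the true run of the procedure with a \emph{modified run}, which uses the same auxiliary randomness but in which certain responses are replaced with zero. Both runs select the same subsets up to and including the first one whose response is changed.

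(i) Let~$\omega\in\{-1,1\}$ and~$g_I:=\omega H(Y_I)\ind_A(Y_I)$, and replace all responses with zero. The modified run is independent of~$\omega$ and of the positions. With probability at least~$1-N\delta\geq1/2$, it selects no~$I$ with~$Y_I\in A$. On this event, the true output does not depend on~$\omega$, so its error, averaged over~$\omega$, is at least~$\E[H\ind_A]$.

(ii) Let~$m:=\lceil(4N\delta)^{1/\ell}\rceil$ and~$\omega\in\{-1,1\}^m$. Each mark equals~$0$ with probability~$1/2$ and each of~$1,\ldots,m$ with probability~$1/(2m)$. Say that~$I$ \emph{reveals} the group~$k\in[m]$ if~$Y_I\in A$ and all marks in~$I$ equal~$k$. Let~$g_I:=v\omega_k$ in that case, and~$g_I:=0$ if~$I$ reveals no group. Then
$$
\theta_\omega=\frac{v\delta}{(2m)^\ell}\sum_{k=1}^m\omega_k .
$$
Fix~$k$, and replace with zero the responses of the subsets that reveal~$k$. Let~$Z_k:=\{i:W_i\in\{0,k\}\}$. In the modified run, every subset that meets~$Z_k$ gets the response zero. This run is thus determined by~$\omega$, the auxiliary randomness, the set~$Z_k$ and the pairs~$(Y_i,W_i)$, $i\notin Z_k$. Given these, the pairs~$(Y_i,W_i)$, $i\in Z_k$, are independent; each has a uniform position and, independently, the mark~$k$ with probability~$1/(m+1)$. The true run reveals~$k$ only if the modified run selects a subset that reveals~$k$. This has probability at most~$N\delta/(m+1)^\ell\leq1/4$.

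By Markov's inequality, at least~$m/2$ groups remain unrevealed with probability at least~$1/2$. Given the positions, the marks, the auxiliary randomness and the responses, the~$\omega_k$'s of the unrevealed groups are independent symmetric signs. By symmetry and Khintchine's inequality, a sum of~$j$ such signs is at $L_1$ distance at least~$c\sqrt{j}$ from any constant. The risk is therefore at least~$c\,v\delta m^{1/2-\ell}$. Since~$N\delta\geq1/2$, we have~$m\leq C(N\delta)^{1/\ell}$, and~(ii) follows.

(iii) Let~$\lambda:=2\delta^{1/\ell}$. Let~$B$ be the set of~$(y_2,\ldots,y_\ell)$ for which the section~$\{y_1:(y_1,\ldots,y_\ell)\in A\}$ has measure larger than~$\lambda$. The set~$B$ is symmetric and has measure at most~$\delta/\lambda$. By the Loomis--Whitney inequality~\cite{LW}, the set of points of~$[0,1]^\ell$ all of whose $(\ell-1)$-subtuples lie in~$B$ has measure at most
$$
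(\delta/\lambda)^{\ell/(\ell-1)}\leq\delta/2 .
$$
By symmetry,~$A':=\{y\in A:(y_2,\ldots,y_\ell)\notin B\}$ has measure at least~$\delta/(2\ell)$. It is symmetric in its last~$\ell-1$ coordinates, and all its sections in the first coordinate have measure at most~$\lambda$.

Let each mark be ``carrier'', ``helper'' or ``silent'', with equal probabilities. Let~$\omega\in\{-1,1\}$ and~$\sigma_i:={\rm sign}(\omega\eta-V_{\{i\}})$, where~$\eta:=(\ell N\lambda)^{-1/2}/4\leq1/4$. Put~$g_I:=v\sigma_i$ if~$I$ consists of a carrier~$i$ and~$\ell-1$ helpers and if~$(Y_i,Y_{I\setminus\{i\}})\in A'$; we then say that~$\sigma_i$ is \emph{read}. Put~$g_I:=0$ otherwise. Then~$\theta_\omega=\omega\Delta$, with~$\Delta\geq c\,v\delta\eta$.

We bound the expected number of signs that are read, for either value of~$\omega$. Fix~$i$, and replace with zero the responses of all subsets containing~$i$. Let~$Q_i$ and~$Q_i'$ be the numbers of selected subsets that contain~$i$ in the true and in the modified run. The modified run and the other positions are jointly independent of~$(Y_i,W_i)$, so that
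$$
P[\sigma_i\textrm{ is read}]\leq\frac{\lambda}{3}\E[Q_i'].
$$
The two runs coincide when~$i$ is silent, whence~$\E[Q_i]\geq\E[Q_i']/3$. Since~$\sum_iQ_i\leq\ell N$, at most~$\ell N\lambda$ distinct signs are read on average.

The output is a function of the auxiliary randomness, the positions, the marks and the signs that are read. By the chain rule, the divergence between the two distributions of these variables is at most~$3\eta^2\ell N\lambda=3/16$. Thus~(\ref{LeCam}) gives~$R\geq c\,v\delta(N\lambda)^{-1/2}$, which is~(iii).
\cqfd
\vspace{3mm}

\noindent
{\sc Proof of Theorem~\ref{TheorMain}.}
Write~$R:=\Rad(n,N)$. In view of Theorem~\ref{TheorNA}, and of~(\ref{statlower}) in particular, it is enough to bound~$K(H,M)$ by the right-hand side of~(\ref{main}).

Let~$H^*(t):=\inf\{u\geq0:P[H>u]\leq t\}$ be the decreasing rearrangement of~$H$. It satisfies~$P[H>H^*(t)]\leq t\leq P[H\geq H^*(t)]$. Let~$u:=H^*(1/(2N))$. Lemma~\ref{LemThree}(i) gives~$\E[H\ind[H>u]]\leq2R$. By~(\ref{Ksplit}), it remains to prove that
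\begin{equation}
\label{toshow}
\E[H^2\ind[H\leq u]]\leq CN^\beta R^2 .
\end{equation}
Apply Lemma~\ref{LemThree}(ii)--(iii) to~$A=\{H\geq H^*(t)\}$. Both bounds increase with~$\delta$, so that, for~$1/(2N)\leq t<1$,
\begin{equation}
\label{twobounds}
H^*(t)\leq CRN^{1-1/(2\ell)}t^{-1/(2\ell)}
\quad\textrm{and}\quad
H^*(t)\leq CRN^{1/2}t^{-1/q},
\end{equation}
with~$q=2\ell/(2\ell-1)$. The first inequality gives~$u\leq CNR$.

Next, apply Lemma~\ref{LemThree}(iii) to a fixed set~$\{H\geq v\}$ with positive measure and~$v>0$. As~$R$ is non-increasing in~$N$, we obtain
\begin{equation}
\label{rootN}
R\geq c_HN^{-1/2}\quad\textrm{for all } n \textrm{ and } N,
\end{equation}
where~$c_H>0$ depends on~$H$. Since~$H^*(t)\leq(\E[H^p]/t)^{1/p}$, the second inequality in~(\ref{twobounds}) also holds with~$q=p$, with a constant that now depends on~$p$ and~$H$. From now on, we take
\begin{equation}
\label{exponents}
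q:=\max\Big(p,\frac{2\ell}{2\ell-1}\Big),
\qquad a:=1-\frac1\ell,
\qquad \gamma:=\frac2q-1 .
\end{equation}
Then~$0<\gamma\leq a$ and~$\beta=1+a\gamma/(a+\gamma)$. By~(\ref{twobounds}),
\begin{align*}
\E[H^2\ind[H\leq u]]
&\leq\frac{u^2}{2N}+\int_{1/(2N)}^1H^*(t)^2\,dt
\\
&\leq CNR^2\bigg(1+\int_0^\infty\min\big((Nt)^a,t^{-\gamma}\big)\frac{dt}{t}\bigg).
\end{align*}
The last integral equals~$(1/a+1/\gamma)N^{a\gamma/(a+\gamma)}$, which proves~(\ref{toshow}).

If~$\E[H^2]<\infty$, then~(\ref{toshow}) with~$\beta=1$ follows from~(\ref{rootN}). In the regularly varying case, Karamata's theorem~\cite{BGT} gives, for large~$N$,
$$
\E[H^2\ind[H\leq u]]\leq C_Hu^2P[H>u]\leq C_Hu^2/N,
$$
and we use~$u\leq CNR$. The remaining values of~$N$ are covered by~(\ref{rootN}).
\cqfd
\vspace{2mm}

For~$p=1$, the constant in~(\ref{main}) does not depend on~$H$. The inequality then applies to envelopes that change with~$n$ and~$N$, and to arbitrary unions of classes~$\mathcal{K}(H)$. Taking~$M=N$ shows that, at equal budgets, adaptivity divides the risk by at most~$CN^{(\ell-1)/(4\ell)}$.

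The lower bounds also give a minimax form of the conjecture in~\cite{DP}. Let~$m:=\min(n,N)$ and~$H(x):=m^{1/p}\,\ind[\min_ix_i\leq1/(2\ell m)]$, so that~$\E[H^p]\leq1$. Then~$\Rad(n,N)\geq c\,m^{-(p-1)/p}$. This follows from Lemma~\ref{LemThree}(i) if~$m=N$, and from~(\ref{statlower}) with~$k=1$ and~(\ref{Kind}) if~$m=n$. Hence no procedure improves the exponent in~(\ref{DPrate}) uniformly over the kernels with~$\E[|h|^p]\leq1$.


\section{Sharpness of the bound}
\label{secSharp}

The three obstacles of Lemma~\ref{LemThree} turn out to give the right exponent for every~$\ell$ and~$p$.

\begin{theorem}
\label{TheorSharp}
Let~$p\in[1,2)$, and let~$\beta$ be as in~(\ref{beta}). There exist an envelope~$H$ with~$\E[H^p]<\infty$ and infinitely many budgets~$N$ such that
$$
\Rna(n,M)\geq\frac{1}{(\log N)^3}\sqrt{\frac{N^\beta}{M}}\;\Rad(n,N)
$$
for all~$n\geq\ell N$ and~$M\geq N$.
\end{theorem}

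The main ingredient is an estimator for kernels that vanish unless all their arguments lie in a small unknown set.

\begin{theorem}
\label{TheorAlgo}
Let~$0<s\leq1/2$ and~$2\leq m\leq1/s$. There is an adaptive procedure with budget~$N\leq C(m/s)^\ell\log m$, using at most~$\ell N$ observations, with the following property. If~$f$ is a kernel such that~$|f|\leq\ind_{S^\ell}$ for some set~$S$ with probability~$s$, then
$$
\E[\hat\theta]=\theta(f)
\quad\textrm{and}\quad
\Var[\hat\theta]\leq Cs^{2\ell}m^{1-2\ell}\log m .
$$
\end{theorem}

A non-zero value of~$f$ certifies that its arguments belong to~$S$. The procedure will reuse certified observations to test new ones. The difficulty is that~$\{f\neq0\}$ is an arbitrary symmetric subset of~$S^\ell$, so that a given test may recognize only a tiny part of~$S$. We will combine pieces of several tuples in each test, and test new observations in blocks.

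In this section, tuples are ordered, and~$\mu$ is the distribution of~$(X_1,\ldots,X_\ell)$ conditional on~$S^\ell$. It is a product measure. Let~$\mathcal{P}$ be a partition of~$[\ell]$. A \emph{screen} of type~$\mathcal{P}$ and length~$d$ consists, for each block~$B\in\mathcal{P}$, of a list of~$d$ partial tuples indexed by~$[\ell]\setminus B$. A partial tuple~$x_B$ \emph{passes} if~$f(x_B,y)\neq0$ for some entry~$y$ of the list of~$B$. Checking this takes~$d$ evaluations, and only elements of~$S^B$ can pass. The screen \emph{accepts} a tuple~$x$ if~$x_B$ passes for every block~$B$. In particular, a screen with a single block accepts exactly the set~$\{f\neq0\}$.

For~$A\subset\{f\neq0\}$ with~$\mu(A)>0$, a \emph{random screen drawn from~$A$}, with pool size~$k$, is built as follows. For each block~$B$, draw~$k$ tuples from~$\mu(\cdot|A)$ and keep their $B$-coordinates; these form the pool of~$B$. Each entry of each list is then obtained by picking, uniformly at random, one element from the pool of every other block. All draws are independent.

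\begin{lemma}
\label{LemScreen}
There exist~$\kappa\in(0,1)$ and~$L\geq1$, depending only on~$\ell$, such that the following holds. Let~$m,\pi\geq1$, and let~$A\subset\{f\neq0\}$ satisfy~$\mu(A)\geq1/\pi$. Then there is a partition~$\mathcal{P}$, with~$r$ blocks say, such that
\begin{itemize}
\item[(i)] $L\pi m^{r-\ell}\geq1$;
\item[(ii)] a random screen of type~$\mathcal{P}$ drawn from~$A$, with pool size~$\lceil Lm\rceil$ and length~$d=\lceil L\pi m^{r-\ell}\rceil$, accepts a part of~$A$ whose expected $\mu$-measure is at least~$\kappa\mu(A)$.
\end{itemize}
\end{lemma}

The partition will put strongly dependent coordinates in the same block. Its choice is a pointwise analogue of the principal partitions of a submodular function~\cite{Nara}, which also underlie the multivariate mutual information of~\cite{Chan}.
\vspace{3mm}

\noindent
{\sc Proof of Lemma~\ref{LemScreen}.}
Let~$\nu:=\mu(\cdot|A)$, and let~$\rho:=\ind_A/\mu(A)\leq\pi$ be its density with respect to~$\mu$. Let~$\rho_J$ be the marginal density of the coordinates in~$J$, obtained by integrating out the other ones. For each~$i$, the set~$\{\rho_{\{i\}}<1/(2\ell)\}$ has $\nu$-measure at most~$1/(2\ell)$. So the points of~$A$ at which~$\rho_{\{i\}}(x_i)\geq1/(2\ell)$ for all~$i$ have $\nu$-measure at least~$1/2$. At each such point, maximize
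$$
\prod_{B\in\mathcal{P}}m^{1-|B|}\rho_B(x_B)
$$
over the partitions of~$[\ell]$, of which there are at most~$\ell^\ell$. Some partition~$\mathcal{P}$, with~$r$ blocks, is a maximizer on a set~$A^*$ of such points with~$\nu(A^*)\geq\alpha:=1/(2\ell^\ell)$.

We compare~$\mathcal{P}$ with the partition into singletons, and with the partition obtained by merging~$j$ of its blocks into their union~$F$. This gives, on~$A^*$,
\begin{equation}
\label{compare}
\prod_{B\in\mathcal{P}}\rho_B\geq(2\ell)^{-\ell}m^{\ell-r}
\quad\textrm{and}\quad
\rho_F\leq m^{j-1}\prod_{B\in\mathcal{P},\,B\subset F}\rho_B .
\end{equation}
Let~$\tilde\nu$ be the product of the block marginals of~$\nu$. Define~$w:=\rho/\prod_B\rho_B$ on~$A^*$ and~$w:=0$ elsewhere, so that~$w\,d\tilde\nu=\ind_{A^*}d\nu$. By~(\ref{compare}),
\begin{equation}
\label{wmax}
w\leq(2\ell)^\ell\pi m^{r-\ell}.
\end{equation}
Since~$\int w\,d\tilde\nu\geq\alpha$, this proves~(i) as soon as~$L\geq(2\ell)^\ell/\alpha$.

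For a union~$F$ of~$j$ blocks, let~$w_F(x_F)$ be the $\tilde\nu$-integral of~$w$ over the other blocks. It vanishes unless~$x_F$ extends to a point of~$A^*$, in which case it is at most~$\rho_F/\prod_{B\subset F}\rho_B$. By~(\ref{compare}) again,
\begin{equation}
\label{wF}
w_F\leq m^{j-1}.
\end{equation}

Fix a block~$B$ and a value~$x_B$. Let~$\bar w$ be the average of~$w(x_B,y)$ over the~$d$ entries~$y$ of the list of~$B$. Its mean is~$g:=w_B(x_B)$, and~$x_B$ passes whenever~$\bar w>0$. Two different entries pick the same pool elements in exactly a given set of~$i$ blocks with probability at most~$(Lm)^{-i}$. Conditionally on this, the expected product of their two $w$-values is~$g^2$ if~$i=0$. If~$i\geq1$, it is~$\int w_F(x_B,\cdot)^2\,d\tilde\nu$, where~$F$ is the union of~$B$ and of these~$i$ blocks. By~(\ref{wF}), this is at most~$m^ig$. Using~(\ref{wmax}) for the diagonal terms, we get
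$$
\Var[\bar w]\leq g\,\frac{(2\ell)^\ell+2^\ell}{L}.
$$
By Chebyshev's inequality, we can thus choose~$L$, depending only on~$\ell$, so that~$x_B$ fails with probability at most~$1/(3\ell)$ whenever~$w_B(x_B)\geq\alpha/(4\ell)$.

Finally, for each block~$B$,
$$
\nu\big(A^*\cap\{w_B<\alpha/(4\ell)\}\big)=\int w_B\,\ind[w_B<\alpha/(4\ell)]\,d\tilde\nu\leq\frac{\alpha}{4\ell}.
$$
Hence the points at which~$w_B\geq\alpha/(4\ell)$ for all blocks have $\nu$-measure at least~$3\alpha/4$. Each of them is accepted with probability at least~$2/3$, so that~(ii) holds with~$\kappa=\alpha/2$.
\cqfd
\vspace{3mm}

\noindent
{\sc Proof of Theorem~\ref{TheorAlgo}.}
Write~$\delta:=s^\ell$ and~$\pi_t:=(1-\kappa/4)^{-t}$. Let~$t_*$ be the first integer with~$\pi_{t_*}\geq m^{\ell-1}$. Then~$t_*\leq C\log m$, and~$\pi_t\leq Cm^{\ell-1}$ for~$t\leq t_*+1$. The procedure first builds screens of increasing cost that cover~$\{f\neq0\}$, and then estimates the contribution of each screen. Below, ``fresh'' tuples are made of observations that have not been used before.

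\emph{Building the screens.} At step~$t=1,\ldots,t_*$, we try to build one screen for each partition whose number~$r$ of blocks satisfies~$L\pi_tm^{r-\ell}\geq1$. Its length will be
\begin{equation}
\label{length}
d=\lceil L\pi_tm^{r-\ell}\rceil\leq2L\pi_tm^{r-\ell}.
\end{equation}
Since the~$\pi_t$'s grow geometrically, running a tuple through all screens of steps~$1,\ldots,t$ takes at most~$C\pi_t$ evaluations. Let~$A_t$ be the set of tuples in~$\{f\neq0\}$ that none of these screens accepts, and let~$A_0:=\{f\neq0\}$.

Step~$t$ goes as follows. Put~$k:=\lceil Lm\rceil$ and evaluate~$f$ at~$Q_t:=\lceil8\ell k\pi_t/\delta\rceil$ fresh tuples. Among those with a non-zero value, test the first~$\lceil4\delta Q_t\rceil$ (or all, if there are fewer) for membership in~$A_{t-1}$. If at least~$\ell k$ members are found, the step \emph{succeeds}, and the first~$\ell k$ of them supply the pools, of size~$k$, for each of the new screens. Otherwise, no screen is built. As~$ms\leq1$, the number of evaluations in this step is at most
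$$
C(m\pi_t/\delta+m\pi_t^2)\leq C(m^\ell/\delta+m^{2\ell-1})\leq C(m/s)^\ell .
$$

Condition on the earlier steps and assume that~$\mu(A_{t-1})\geq1/\pi_t$. The number of the~$Q_t$ tuples that lie in~$A_{t-1}$ is binomial with mean at least~$8\ell k\geq16$. By Chebyshev's inequality, it is less than~$\ell k$ with probability at most~$1/4$. By Markov's inequality, the number of non-zero values exceeds~$4\delta Q_t$ with probability at most~$1/4$. The step thus succeeds with probability at least~$1/2$.

Success depends only on which of the sets~$\{f=0\}$, $A_{t-1}$ and~$A_0\setminus A_{t-1}$ each tuple belongs to. Given success, the retained tuples are therefore independent, with distribution~$\mu(\cdot|A_{t-1})$. By Lemma~\ref{LemScreen}, the conditional expectation of~$\mu(A_t)$ is at most~$(1-\kappa/2)\mu(A_{t-1})$. When~$\mu(A_{t-1})<1/\pi_t$, we simply use~$A_t\subset A_{t-1}$. Altogether,
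$$
\E[\mu(A_t)]\leq\Big(1-\frac{\kappa}{2}\Big)\E[\mu(A_{t-1})]+\frac{\kappa}{2\pi_t}.
$$
Since~$1-\kappa/2\leq(1-\kappa/4)^2$, induction gives
\begin{equation}
\label{uncovered}
\E[\mu(A_t)]\leq2/\pi_t,\qquad t=0,\ldots,t_* .
\end{equation}
As step~$t_*+1$, we add a screen with a single block and length one. It accepts all of~$\{f\neq0\}$, and its length also obeys the upper bound in~(\ref{length}).

\emph{Estimation.} We now condition on the screens, of which there are at most~$C\log m$, and order them by time of creation. For a screen~$\tau$ built at step~$t$, let~$f_\tau(x):=f(x)$ if~$\tau$ is the first screen that accepts~$x$, and~$f_\tau(x):=0$ otherwise. Then~$f=\sum_\tau f_\tau$ and~$\E[f_\tau^2]\leq\delta\mu(A_{t-1})$. One value of~$f_\tau$ costs at most~$C\pi_t$ evaluations.

For each block~$B$ of~$\tau$, draw~$n_B:=\lceil s^{-|B|}\rceil$ fresh partial tuples, and let~$k_B$ be the number of those that pass. If some~$k_B$ is zero, put~$\zeta:=0$. Otherwise, form a tuple~$x$ by picking uniformly one passing partial tuple in each block, and put
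$$
\zeta:=f_\tau(x)\prod_{B}\frac{k_B}{n_B}.
$$
The function~$f_\tau$ vanishes unless all blocks pass. Given the partial tuples, the mean of~$\zeta$ is thus the average of~$f_\tau$ over all their~$\prod_Bn_B$ combinations, so that~$\E[\zeta]=\E[f_\tau]$. Likewise, the conditional mean of~$\zeta^2$ is the average of~$f_\tau^2\prod_B(k_B/n_B)$ over these combinations. Given one combination, the other partial tuples pass independently, with probability at most~$s^{|B|}$ in block~$B$. Hence
\begin{equation}
\label{zetavar}
\E[\zeta^2]\leq\E[f_\tau^2]\prod_B\frac{1+(n_B-1)s^{|B|}}{n_B}\leq2^\ell\delta^2\mu(A_{t-1}).
\end{equation}
Every block satisfies~$\ell-r\geq|B|-1$. By~(\ref{length}) and~$ms\leq1$, computing~$\zeta$ takes at most
$$
C\pi_t+C\sum_B\pi_tm^{1-|B|}s^{-|B|}\leq C\pi_tm(ms)^{-\ell}
$$
evaluations.

For each screen, we average~$\lceil m^{2\ell-1}/\pi_t\rceil$ independent copies of~$\zeta$, at a cost of at most~$C(m/s)^\ell$. The estimator~$\hat\theta$ is the sum of these averages. The total budget is as claimed, and each observation that is drawn enters at least one evaluation. Given the screens, $\hat\theta$ is unbiased and its summands are independent. By~(\ref{uncovered}) and~(\ref{zetavar}), its unconditional variance is at most
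$$
C\sum_{t=1}^{t_*+1}\frac{\delta^2\pi_t\,\E[\mu(A_{t-1})]}{m^{2\ell-1}}\leq C\delta^2m^{1-2\ell}\log m ,
$$
which completes the proof.
\cqfd
\vspace{3mm}

\noindent
{\sc Proof of Theorem~\ref{TheorSharp}.}
Let~$q$, $a$ and~$\gamma$ be as in~(\ref{exponents}). In this proof, constants may also depend on~$p$. Put~$\delta_0=v_0=1$. For a decreasing sequence~$(\delta_j)$, let
$$
s_j:=\delta_j^{1/\ell}\quad(j\geq0),
\qquad
v_j:=\frac{\delta_j^{-1/q}}{\log(1/\delta_j)}\quad(j\geq1).
$$
Since~$q>1$, we can let~$(\delta_j)$ decrease so fast that, for all~$j\geq1$,
$$
v_j>v_{j-1},\qquad
\log(1/\delta_j)\geq\max(2^j,v_{j-1}),\qquad
v_j\delta_j\leq2^{-j}\delta_{j-1}.
$$
Define~$H(x):=v_j$ if~$s_{j+1}<\max_ix_i\leq s_j$, and~$H(0):=0$. Then~$\E[H^q]\leq\sum_jv_j^q\delta_j<\infty$, so that~$\E[H^p]<\infty$.

Fix a large~$j$, drop the index from~$\delta_j$, $s_j$ and~$v_j$, and let
$$
m:=s^{-\gamma/a}\in[2,1/s],
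\qquad
N_0:=(m/s)^\ell=\delta^{-1-\gamma/a}.
$$
A direct computation gives
\begin{equation}
\label{identities}
\delta^{-1}\leq N_0\leq\delta^{-2},
\qquad
N_0^{\beta-1}=\delta^{-\gamma},
\qquad
\delta^{1-1/q}m^{1/2-\ell}=N_0^{-1/2}.
\end{equation}
Split~$h\in\mathcal{K}(H)$ as
$$
h=h\,\ind[|h|\leq v_{j-1}]+h\,\ind[v_{j-1}<|h|\leq v]+h\,\ind[|h|>v].
$$
We estimate the mean of the first part by an average over~$\lceil N_0\rceil$ disjoint tuples, with $L_1$ error at most~$v_{j-1}N_0^{-1/2}$. The second part is bounded in absolute value by~$v\ind_{S^\ell}$, where~$S:=T^{-1}([0,s])$ has probability~$s$. By Theorem~\ref{TheorAlgo} and~(\ref{identities}), its mean can be estimated with $L_1$ error at most
$$
Cv\delta m^{1/2-\ell}\sqrt{\log m}\leq CN_0^{-1/2}.
$$
We ignore the third part, whose $L_1$ norm is at most~$\sum_{i>j}v_i\delta_i\leq\delta\leq N_0^{-1/2}$. Thus, for a budget~$N$ with~$N_0\leq N\leq CN_0\log N_0$ and for all~$n\geq\ell N$,
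$$
\Rad(n,N)\leq CN_0^{-1/2}\log N_0 .
$$

On the other hand, $H\geq v$ on a set with measure~$\delta$. For~$M\geq N\geq1/\delta$, Theorem~\ref{TheorNA}, (\ref{Kind}) and~(\ref{identities}) give
$$
\Rna(n,M)\geq c\,v\sqrt{\frac{\delta}{M}}
\geq\frac{c}{\log N_0}\sqrt{\frac{N_0^{\beta-1}}{M}}
\geq\frac{c}{(\log N_0)^2}\sqrt{\frac{N_0^{\beta}}{M}}\;\Rad(n,N).
$$
Since~$N_0\geq cN/\log N$ and~$\beta<3/2$, the stated inequality holds for all large~$j$.
\cqfd


\section{Two illustrations}
\label{secIllu}

Consider first the envelope~$|x_1-x_2|$ with Student observations, transported to~$[0,1]$ by the quantile function. This is the setting of the simulations in~\cite{DP}. For~$1.5$ and~$1.8$ degrees of freedom, the envelope has a regularly varying tail with index less than two. For~$2.1$ and~$4.1$ degrees of freedom, it has a finite variance. In all four cases, Theorem~\ref{TheorMain} holds with~$\beta=1$. Over the corresponding classes of kernels, no way of selecting and combining~$N$ terms improves on~$U_{n,N}$ by more than a constant factor.

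Consider next~$H=\ind_{[0,s]^\ell}$, with~$s\leq1/2$. This describes a bounded kernel that is active only within a rare subpopulation whose members are not identified in advance. Let~$N\geq(2/s)^\ell$, and assume that observations are plentiful, say~$n\geq CN\log(1/s)$. By Theorem~\ref{TheorNA}, (\ref{Ksplit}) and~(\ref{Kind}), the non-adaptive risk is of order~$s^{\ell/2}N^{-1/2}$. By Lemma~\ref{LemThree}, the adaptive risk is at least a constant times
\begin{equation}
\label{rare}
\left\{
\begin{array}{ll}
s^{1/2}N^{-1+1/(2\ell)} & \textrm{if } N\leq s^{-2\ell},\\[2mm]
s^{\ell-1/2}N^{-1/2} & \textrm{if } N\geq s^{-2\ell}.
\end{array}
\right.
\end{equation}
Theorem~\ref{TheorAlgo} attains~(\ref{rare}), at the price of a factor~$C\log(1/s)$ in the budget and a factor~$C\sqrt{\log(1/s)}$ in the risk. In the first range, take~$m=sN^{1/\ell}$. In the second, take~$m=1/s$ and average~$\lceil Ns^{2\ell}\rceil$ independent runs.

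Up to these logarithms, the adaptive risk thus decreases like~$N^{-1+1/(2\ell)}$ while the procedure is learning to recognize the subpopulation. It returns to the Monte Carlo rate~$N^{-1/2}$ at~$N=s^{-2\ell}$. At that budget, a non-adaptive procedure needs of the order of~$s^{-(3\ell-1)}=N^{3/2-1/(2\ell)}$ evaluations to reach the level~(\ref{rare}). By Theorem~\ref{TheorMain}, no envelope leads to a larger exponent.


\end{document}
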